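# From One Item to Every Matroid: Ex-Ante Prophet Inequalities under General Privacy Notions

Claude

*Autonomous unpublished manuscript*

## Abstract

Azize, Molina, Richard and Perchet showed that pure local differential privacy raises the single-item prophet constant from $1/2$ to $(1+e^{-\varepsilon})/2$, provided the prophet is also private. We study which restrictions on information have this effect, and whether it survives combinatorial constraints. Values are independent and nonnegative with known laws, and all worst cases allow any number of agents.

Our main result is a transfer theorem. Consider any class of value distributions and observation rules that is closed under rescaling and contains deterministic values. Then *the worst competitive ratio against the ex-ante relaxation over all matroids equals the worst ratio for a single item*. The known constant $1/2$ for matroids is the case of the unrestricted class.

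We apply the theorem to every closed privacy notion that is preserved by post-processing and mixing. This gives an exact variational formula for the worst ratio, over matroids, between an online locally private decision maker and an offline private curator who sees the raw data. The ratio exceeds $1/2$ exactly when the privacy profile $\delta(\varepsilon)$ decays at an exponential rate bounded away from zero. It equals $1/2$ for $(\varepsilon,\delta)$-privacy with any fixed $\delta>0$. It equals $\alpha/(\alpha+1)$ for Rényi privacy of order $\alpha$, at every positive budget below an explicit threshold. It is $1-\Theta(\sqrt\rho)$ for $\rho$-zCDP as $\rho\to0$.

## 1 Introduction

In Bayesian online selection, agents with independent random values arrive one by one, and each is accepted or rejected on arrival. A firm filling several posts and a seller with limited stock both face this problem, and the sets they may accept often form a matroid. Prophet inequalities measure the cost of deciding online. The worst-case ratio is $1/2$ for one item [Krengel and Sucheston 1977], and it is still $1/2$ for every matroid [Kleinberg and Weinberg 2012].

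Scores and valuations are personal data, so the decision maker may see them only through a private channel. Azize et al. [2026] studied this model for one item under pure local differential privacy (LDP). They found that privacy hurts the prophet more than it hurts the online player: when both use $\varepsilon$-LDP reports, the tight ratio is $(1+e^{-\varepsilon})/2$. They asked what happens under other privacy notions, such as approximate and concentrated privacy, and under other trust models.

Their result is one case of a wider phenomenon. Restricting the values, or what can be learned about them, can lift the single-item constant above $1/2$. The improved constant comes from backward induction on a single number, the continuation value. On a matroid the state is a whole minor, and the usual arguments are calibrated to the constant $1/2$. We therefore ask:

> *Does a better single-item constant always carry over to matroids?*
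>
> *Which privacy notions weaken the prophet, and by how much, if the prophet is trusted with the raw data?*

**Contributions.**

1. **A transfer theorem.** Take any class of agents that is closed under rescaling and contains deterministic values. Against the ex-ante relaxation, its worst ratio over matroids equals its worst ratio for one item (Theorem 4.1). The class may restrict the distributions, the observations, or both. The policy does not need to know the arrival order. The theorem fails for every minor-closed family of constraints that contains a non-matroid (Proposition 5.4). Without privacy, it gives a $2/3$ matroid prophet inequality for non-identical continuous laws with monotone hazard rate (Corollary 4.7).

2. **The exact ratio against a trusted curator.** For every privacy notion satisfying the three axioms of Section 3.1, we compare an online locally private decision maker with an offline centrally private prophet. The worst ratio over matroids is $1/(1+c_\varphi)$, where $c_\varphi$ is a supremum over scalar recursions that involve only the privacy profile $\varphi$ (Theorem 5.1). It is achieved with one adaptively chosen bit per agent.

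3. **When privacy weakens the prophet.** Let $\theta$ be the slowest exponential decay rate of the privacy profile. The ratio exceeds $1/2$ if and only if $\theta>0$, and its distance from $1$ is of order $1/(1+\theta)$. This holds against both the central prophet and the local prophet of Azize et al. (Theorem 6.1). Table 1 gives the values for standard notions.

**Table 1. Worst ratio of the online locally private value to the offline centrally private value,** over all matroids and any number of agents (Theorems 5.1 and 6.2).

| Privacy notion | Range | Ratio |
|---|---|---|
| Profile $\varphi$ | axioms of Section 3.1 | $1/(1+c_\varphi)$ |
| $(\varepsilon,\delta)$-DP | $\delta>0$ | $1/2$ |
| $(\alpha,\rho)$-Rényi DP | $\alpha>1$, $0<\rho\le\rho_\alpha$ | $\alpha/(\alpha+1)$ |
| $\rho$-zCDP | $\rho\to0$ | $1-\Theta(\sqrt\rho)$ |
| $\mu$-Gaussian DP | $\mu\to0$ | $1-\Theta(\mu)$ |
| $\varepsilon$-DP | $\varepsilon>0$ | $(1+e^{-\varepsilon})/2$ |

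The last constant is the one Azize et al. obtained for one item and a local prophet.

## 2 Related Work

Lee and Singla [2018] strengthened the matroid prophet inequality to the ex-ante benchmark. Kalantarzadeh and Pashkovich [2026] and Abdi et al. [2026a] obtain the same constant with fixed thresholds. They split the matroid into minors on which expected surplus balances price times rank. The decomposition in Section 4.3 is theirs, with a general constant in the balance equation. Our contribution is the policy run inside each minor, and the proof that it matches the single-item optimum of an arbitrary class.

Pricing an element by the drop in a potential goes back to Kleinberg and Weinberg [2012]. Esfandiari and Hajiaghayi [2026] use a deletion–contraction price of this kind to get $0.6767$ for i.i.d. values against the usual prophet. Abdi et al. [2026b] show that matroids match rank one in the secretary and single-sample models. Our potential is built from the principal partition of a weighted matroid [Fujishige 1980], which has been used in online algorithms by Soto [2013] and Hathcock et al. [2024].

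Assaf et al. [1998] proved the single-item bound $1/2$ for noisy observations. Bowers and Waggoner [2025] obtain this constant on matroids when the decision maker chooses how to explore each alternative. Hazard-rate assumptions have been used to improve pricing guarantees for identically distributed buyers [Braun et al. 2021]. Our hard instances put a constant in front of long shots, as do Hill and Kertz [1981] and Azize et al. [2026].

The post-processing and mixing axioms are due to Kifer and Lin [2010]. We use the testing view of privacy [Kairouz et al. 2015; Dong et al. 2022] and privacy profiles [Balle et al. 2018]. Local and central privacy are far apart for statistical selection [Ullman 2018], whereas here they are within a factor of two. Yang et al. [2026] give asymptotic guarantees for private online allocation under budget constraints.

## 3 Model

**Notations.** $M$ is a loopless matroid on a finite set $E$ of agents, with rank function $r$. Deletion, contraction and restriction are written $M\setminus i$, $M/S$ and $M|S$. We write $z(S)=\sum_{j\in S}z_j$, $S+i=S\cup\{i\}$ and $y^+=\max(y,0)$. The values $X_j\ge0$ are independent and integrable, with known laws.

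### 3.1 Privacy Notions

A *privacy notion* is a reflexive and symmetric relation $P\sim Q$ between distributions on a common space that satisfies three axioms.

- **Post-processing.** Applying the same Markov kernel to related distributions gives related distributions.
- **Mixing.** If $P_\omega\sim Q_\omega$ for all $\omega$, then $\int P_\omega\,d\nu\sim\int Q_\omega\,d\nu$ for every probability measure $\nu$.
- **Closedness.** The set $R=\{(a,b)\in[0,1]^2:\mathrm{Ber}(a)\sim\mathrm{Ber}(b)\}$ is closed.

The following conditions, each imposed in both directions, define privacy notions. Here $D_\alpha$ is the Rényi divergence, $\Phi$ is the normal distribution function, and $S$ ranges over events.

- $(\varepsilon,\delta)$-DP: $P(S)\le e^\varepsilon Q(S)+\delta$. Pure $\varepsilon$-DP is the case $\delta=0$.
- $(\alpha,\rho)$-Rényi DP [Mironov 2017]: $D_\alpha(P\|Q)\le\rho$.
- $\rho$-zCDP [Bun and Steinke 2016]: $D_\beta(P\|Q)\le\beta\rho$ for all $\beta>1$.
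- $\mu$-Gaussian DP [Dong et al. 2022]: $P(S)\le\Phi(\Phi^{-1}(Q(S))+\mu)$.

The *profile* of a notion is the convex nonincreasing function
$$\varphi(s)=\max_{(a,b)\in R}(b-sa),\qquad s\ge0.$$
Thus $\delta(\varepsilon)=\varphi(e^\varepsilon)$ is the least $\delta$ for which the notion implies $(\varepsilon,\delta)$-DP. We have $\varphi(0)=1$. We assume $\varphi(1)>0$, since otherwise no information can be released.

### 3.2 Online Selection with Menus

We describe an agent by the ways in which it can be screened. An *option* $(x,v)$ is a test that accepts the agent with probability $x$ and collects expected value $v$, independently of the past. A *menu* is a convex set $T\subseteq[0,1]\times\mathbb R_+$ of options, containing $(0,0)$, such that the *surplus*
$$u_T(w)=\max_{(x,v)\in T}(v-wx)$$
is attained at every price $w\ge0$. The function $u_T$ is nonnegative, convex, nonincreasing and $1$-Lipschitz. In particular, $w+u_T(w)$ is nondecreasing.

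A fully observed value $X$ has the menu of all pairs $(\mathbb E[q(X)],\mathbb E[Xq(X)])$ with $0\le q\le1$. Its surplus is $\mathbb E(X-w)^+$. The rescaled menu $\lambda T=\{(x,\lambda v):(x,v)\in T\}$ has surplus $\lambda u_T(w/\lambda)$. A class $\mathcal C$ of menus is *scale-invariant* if it is closed under rescaling by every $\lambda>0$.

An instance consists of a matroid, a menu $T_j$ with surplus $u_j$ for each agent, and an arrival order. If an arriving agent can be added to the accepted set, the decision maker applies one of its options. Otherwise the agent is skipped. Let $\mathcal W$ be the optimal online value. The *ex-ante relaxation* is
$$\mathcal E=\sup\Big\{\sum_j v_j:\ (x_j,v_j)\in T_j,\quad x(S)\le r(S)\text{ for all }S\subseteq E\Big\}.$$
For observed values, $\mathcal E$ is at least the value of the usual prophet.

A single-item instance is a sequence $I=(T_1,\dots,T_n)$. Backward induction gives its online value $W(I)=W_1$, where
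$$W_{n+1}=0,\qquad W_j=W_{j+1}+u_j(W_{j+1}).\tag{1}$$
Write $U_I(w)=\sum_ju_j(w)$, and define
$$c(\mathcal C)=\sup\Big\{\frac{U_I(W(I))}{W(I)}:\ I\text{ a finite sequence from }\mathcal C,\ W(I)>0\Big\}.\tag{2}$$
Since $u_j(W_1)\le W_j-W_{j+1}$, we always have $c(\mathcal C)\le1$.

### 3.3 Online Selection under a Privacy Notion

A channel $Q$ is *locally private* if $Q(\cdot\mid y)\sim Q(\cdot\mid y')$ for all values $y,y'$. The online decision maker chooses such a channel for each arriving agent, possibly using earlier reports. It sees the report and then decides.

Given the past, the acceptance probability $q(y)$ of an agent with value $y$ is a *private test*: $(q(y),q(y'))\in R$ for all $y,y'$. Conversely, any private test can be implemented with a one-bit report. Past reports are independent of future values. The problem is therefore that of Section 3.2, with the menus
$$T_X=\{(\mathbb E[q(X)],\mathbb E[Xq(X)]):q\text{ a private test}\}.$$
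Every private test has $(\inf q,\sup q)\in R$, so
$$u_X(w)=\max_{(a,b)\in R}\big\{b\,\mathbb E(X-w)^+-a\,\mathbb E(w-X)^+\big\}.\tag{3}$$
The maximum is attained by the randomized response $q(y)=a+(b-a)\mathbf 1\{y>w\}$. This extends the one-step solution of Azize et al. By symmetry of $R$, maximizers in (3) and in the definition of $\varphi$ can be taken with $a\le b$.

There are two private offline benchmarks. The *local prophet* fixes locally private channels, sees all reports and picks an independent set. Its optimal value is $\mathcal L$. The *central prophet* sees the raw values and picks a random independent set, whose laws on any two inputs differing in one value must be related by $\sim$. Its optimal value is $\mathcal G$.

**Lemma 3.1.** *On every instance, $\mathcal L\le\mathcal G\le\mathcal E$.*

*Proof.* With the other values fixed, a local prophet's choice is a post-processing of agent $j$'s report. It is therefore centrally private.

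For a central prophet, let $q_j(y)$ be the probability of selecting $j$ when its value is $y$ and the other values are random. By mixing and post-processing, $q_j$ is a private test. By independence, $j$ is selected with probability $\mathbb E[q_j(X_j)]$ and contributes $\mathbb E[X_jq_j(X_j)]$. The marginals of a random independent set satisfy the rank constraints. ∎

## 4 From One Item to Every Matroid

**Theorem 4.1 (Transfer theorem).** *Let $\mathcal C$ be a scale-invariant class of menus that contains the deterministic values. Over instances with menus in $\mathcal C$,*
$$\inf_{\text{all matroids}}\frac{\mathcal W}{\mathcal E}\;=\;\inf_{\text{one item}}\frac{\mathcal W}{\mathcal E}\;=\;\frac1{1+c(\mathcal C)}.$$
*On every instance, a policy that does not know the arrival order earns at least $\mathcal E/(1+c(\mathcal C))$.*

The proof summarizes all single-item instances in one function $H$, which scale invariance makes concave. We then show that summing a concave function over the densities of a matroid gives a potential that changes no faster than in rank one. Throughout this section, $c=c(\mathcal C)$.

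### 4.1 The Single-Item Problem

The first lemma shows that the surplus in (2) can be collected by a feasible ex-ante solution.

**Lemma 4.2.** *For any class, the supremum in (2) is unchanged if it is restricted to sequences in which every choice of optimal options $(x_j,v_j)$ at price $W(I)$ has $\sum_jx_j\le1$.*

*Proof.* Let $W=W(I)$ and $U_I(W)>0$, and suppose some choice has $\sum_jx_j>1$. Remove the first agent to get $I'$, with value $W'=W-\Delta$. Using the same options at price $W'$ gives $u_j(W')\ge u_j(W)+x_j\Delta$ for every $j$. Since $u_1(W')=\Delta$,
$$U_{I'}(W')=U_I(W')-\Delta\ge U_I(W)+\Big(\sum_jx_j-1\Big)\Delta\ge U_I(W).$$
Hence $0<W'\le W$, and the ratio in (2) has not decreased. Repeat until the condition holds, which happens at the latest when one agent remains. ∎

Now define the least online value that is compatible with total surplus $\sigma$ at price one:
$$H(\sigma)=\inf\{W(I):\ I\text{ a finite sequence from }\mathcal C,\ U_I(1)\ge\sigma\},\qquad\sigma\ge0.$$

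**Lemma 4.3.** *Let $\mathcal C$ be as in Theorem 4.1, with $c>0$. Then $H$ is finite, nondecreasing and concave, with $H(0)=0$ and $H(c)\ge1$. For all $T\in\mathcal C$ and $\sigma\ge0$,*
$$H\big(\sigma+u_T(1)\big)\le H(\sigma)+u_T\big(H(\sigma)\big).\tag{4}$$

*Proof.* Monotonicity is clear. Deterministic values give finiteness, and the empty sequence gives $H(0)=0$. If $W(I)<1$, then $U_I(1)\le U_I(W(I))\le cW(I)<c$. Hence $H(c)\ge1$.

For (4), put $T$ in front of a sequence $I$ with $U_I(1)\ge\sigma$. The new sequence has surplus at least $\sigma+u_T(1)$ at price one, and its value is $W(I)+u_T(W(I))$. Let $W(I)$ tend to $H(\sigma)$.

For concavity, fix $I$ with $W(I)=1$. The rescaled sequence $wI$ has value $w$, and its surplus at price one is
$$h_I(w)=\sum_j\max_{(x,v)\in T_j}(wv-x).$$
This function is convex, nondecreasing and unbounded, with $h_I(0)=0$. It is strictly increasing where it is positive, so its inverse $h_I^{-1}$ is concave on $(0,\infty)$. By scale invariance, the sequences of positive value are exactly the rescalings of those of value one. Therefore $H=\inf_Ih_I^{-1}$ on $(0,\infty)$, and an infimum of concave functions is concave. Since $H(0)=0\le H(0^+)$, concavity extends to $[0,\infty)$. ∎

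### 4.2 A Potential Built from Matroid Densities

Let $N$ be a matroid, possibly with loops, with ground set $E_N$ and weights $z_j\ge0$. For $t\ge0$, let
$$K_N(t)=\min_{S\subseteq E_N}\{t\,r_N(S)+z(E_N\setminus S)\}.$$
This function is concave, bounded and piecewise linear with nonnegative integer slopes, and $K_N(0)=0$. So there is a unique finite multiset of positive numbers $\sigma_k$ such that
$$K_N(t)=\sum_k\min(\sigma_k,t).$$
These are the *densities* of the principal partition of $N$, repeated according to rank. Define
$$\Psi(N)=\sum_kH(\sigma_k).$$

In a loopless rank-one matroid of total weight $d$, the potential is $H(d)$. Contracting $i$ loses all of it, and deleting $i$ loses $H(d)-H(d-z_i)$. The next lemma says that in any matroid both losses are at most their rank-one values, for one common $d$.

**Lemma 4.4.** *Let $H$ be concave and nondecreasing with $H(0)=0$. Let $i$ be a non-loop of $N$ with $z_i>0$. Then $\Psi(N/i)\le\Psi(N\setminus i)$, and there is $d\ge z_i$ such that*
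$$\Psi(N)-\Psi(N/i)\le H(d),\qquad\Psi(N)-\Psi(N\setminus i)\le H(d)-H(d-z_i).\tag{5}$$

*Proof.* Write $r=r_N$ and $E'=E_N\setminus\{i\}$, and set
$$f(t)=\min_{S\subseteq E'}\{t\,r(S)+z(E'\setminus S)\},\qquad g(t)=\min_{S\subseteq E'}\{t\,r(S+i)+z(E'\setminus S)\}.$$
Then $K_{N\setminus i}=f$, $K_{N/i}(t)=g(t)-t$ and $K_N=\min(f+z_i,g)$. The difference $\pi=g-f$ is continuous and satisfies $0\le\pi(t)\le t$. It tends to infinity, because $f$ is bounded and $g(t)\ge t$. Choose $d$ with $\pi(d)=z_i$. Then $d\ge z_i$.

*Step 1: once positive, $\pi$ grows at rate at least one.* We claim that
$$t<t'\ \text{ and }\ \pi(t)>0\quad\Longrightarrow\quad\pi(t')-\pi(t)\ge t'-t.\tag{6}$$
Let $A$ attain $f(t)$ and let $B$ attain $g(t')$. Since $\pi(t)>0$, the set $A$ does not span $i$. Neither does $A\cap B$, so $r(B+i)\ge r(A\cap B)+1$. Bound $g(t)$ using $A\cup B$, and bound $f(t')$ using $A\cap B$. The weights cancel, which leaves
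$$\begin{aligned}\pi(t')-\pi(t)\ge{}&t\big[r(A)+r(B+i)-r((A\cup B)+i)-r(A\cap B)\big]\\&+(t'-t)\big[r(B+i)-r(A\cap B)\big].\end{aligned}$$
The first bracket is nonnegative by submodularity, and the second is at least one. This proves (6).

*Step 2: the functions $H=\min(\cdot,t)$.* By (6), $\pi(t)\le(t-d+z_i)^+$ for $t\le d$, and $\pi(t)\ge z_i+t-d$ for $t\ge d$. Hence, for every $t\ge0$,
$$\begin{aligned}K_N(t)-K_{N/i}(t)&=t-(\pi(t)-z_i)^+\le\min(d,t),\\K_N(t)-K_{N\setminus i}(t)&=\min(z_i,\pi(t))\le\min(d,t)-\min(d-z_i,t),\\K_{N\setminus i}(t)-K_{N/i}(t)&=t-\pi(t)\ge0.\end{aligned}$$
These are the three assertions for $H=\min(\cdot,t)$.

*Step 3: general $H$.* The assertions are linear in $H$, and $d$ does not depend on $H$. They involve $H$ at finitely many points only. Interpolate $H$ linearly through those points and $0$, and extend it by a constant. The result is a nonnegative combination of functions $\min(\cdot,t)$, so Step 2 applies. ∎

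We now turn the potential into a policy. The state $N$ is the minor on the agents yet to arrive, in which accepted agents are contracted and rejected agents are deleted. The weights are $z_j=u_j(1)$.

> **Density policy.** When $i$ arrives, reject it if it is a loop of $N$ or if $z_i=0$. Otherwise, apply an optimal option at the price $p=\Psi(N\setminus i)-\Psi(N/i)$.

**Proposition 4.5.** *With menus in $\mathcal C$ and $H$ as in Lemma 4.3, the density policy started from $N$ selects an independent set and earns at least $\Psi(N)$ in expectation, in every arrival order.*

*Proof.* Independence holds because loops of the current minor are rejected. The final potential is zero. It therefore suffices to show that each arrival's expected reward covers the expected drop in $\Psi$.

If $i$ is a loop or $z_i=0$, then $K_N=K_{N\setminus i}$ and there is no drop. Otherwise $p\ge0$ by Lemma 4.4. With the chosen option $(x,v)$, the expected reward plus the expected new potential is
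$$v+x\Psi(N/i)+(1-x)\Psi(N\setminus i)=\Psi(N\setminus i)+u_i(p).$$
So we need $u_i(p)\ge D$, where $D=\Psi(N)-\Psi(N\setminus i)$.

Put $w=H(d)-D$. The two bounds in (5) say exactly that $p\le w$ and $w\ge H(d-z_i)$. By the monotonicity properties of $u_i$, and then by (4),
$$w+u_i(p)\ge w+u_i(w)\ge H(d-z_i)+u_i\big(H(d-z_i)\big)\ge H(d).$$
Subtracting $w$ gives $u_i(p)\ge D$. ∎

### 4.3 Completing the Proof of the Transfer Theorem

*Proof of Theorem 4.1.* **Upper bound for one item.** Take $I$ as in Lemma 4.2, with $W=W(I)$, and put a deterministic agent of value $W$ in front. The online value is still $W$. Giving the new agent probability $1-\sum_jx_j$ shows that
$$\mathcal E\ge\Big(1-\sum_jx_j\Big)W+\sum_jv_j=W+U_I(W).$$
So the single-item infimum is at most $1/(1+c)$.

**Lower bound for matroids.** Discard agents with $u_j(0)=0$, since they have no value. Suppose first that $c=0$. Then $u_j(u_j(0))=0$, so every option has $v\le u_j(0)x$, and $(1,u_j(0))\in T_j$. Accepting a maximum-weight independent set for the weights $u_j(0)$ then earns $\mathcal E$. Assume from now on that $c>0$.

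*Decomposition.* We follow Kalantarzadeh and Pashkovich [2026] and Abdi et al. [2026a], who treat $c=1$. For nonempty $S$, the equation
$$\sum_{j\in S}u_j(\lambda)=c\lambda\,r(S)$$
has a unique positive root. Let $\lambda_1$ be the largest of these roots, and let $S_1$ be an inclusion-maximal set attaining it. Then
$$\sum_{j\in S}u_j(\lambda_1)\le c\lambda_1r(S)\quad\text{for all }S,\text{ with equality for }S=S_1.\tag{7}$$
Adding an element spanned by $S_1$ would preserve equality. So $S_1$ is a flat, and $M/S_1$ is loopless.

Repeat the construction on $M/S_1$, and continue until $E$ is partitioned into blocks $S_1,\dots,S_\ell$. Subtracting the equality for $S_1$ from (7) for $S_1\cup S$ shows that $\lambda_2\le\lambda_1$. In the same way, $\lambda_1\ge\dots\ge\lambda_\ell$. Let $F_k=S_1\cup\dots\cup S_k$, and let $N_k=(M/F_{k-1})|S_k$, which has rank $r_k=r(F_k)-r(F_{k-1})$. A union of independent sets of the $N_k$ is independent in $M$.

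*Online value.* On each $N_k$, run the density policy with values measured in units of $\lambda_k$. The rescaled menus belong to $\mathcal C$. Their weights $z_j=u_j(\lambda_k)/\lambda_k$ satisfy $z(S)\le c\,r_{N_k}(S)$ and $z(S_k)=cr_k$. Hence, for $S\subseteq S_k$,
$$t\,r_{N_k}(S)+z(S_k\setminus S)\ge t\,r_{N_k}(S)+c\big(r_k-r_{N_k}(S)\big)\ge r_k\min(c,t).$$
Equality holds for $S=\emptyset$ or for $S=S_k$. So $N_k$ has $r_k$ densities, all equal to $c$, and $\Psi(N_k)=r_kH(c)\ge r_k$. By Proposition 4.5, the policy earns at least $\sum_k\lambda_kr_k$ in the original units.

*Ex-ante value.* Put $\lambda_{\ell+1}=0$. Every ex-ante solution satisfies
$$\begin{aligned}\sum_jv_j&\le\sum_k\sum_{j\in S_k}\big(u_j(\lambda_k)+\lambda_kx_j\big)\\&=c\sum_k\lambda_kr_k+\sum_k(\lambda_k-\lambda_{k+1})\,x(F_k)\;\le\;(1+c)\sum_k\lambda_kr_k,\end{aligned}$$
because $x(F_k)\le r(F_k)$. ∎

### 4.4 Bounding the Single-Item Constant

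After Theorem 4.1, it remains to analyze the scalar recursion (1). Part (b) below is a standard computation for heavy tails; compare Kennedy and Kertz [1991].

**Lemma 4.6.** *Let $\mathcal C$ be a class of menus and let $\theta\ge0$.*

*(a) Suppose that for all $T\in\mathcal C$ and $w\ge u_T(0)$, some optimal option $(x,v)$ at price $w$ has $wx\ge\theta u_T(w)$. Then $c(\mathcal C)\le1/(1+\theta)$.*

*(b) If $w^\theta u_T(w)\to K\in(0,\infty)$ as $w\to\infty$ for some $T\in\mathcal C$, then $c(\mathcal C)\ge1/(1+\theta)$.*

*Proof.* (a) Almost everywhere $u_T'(w)=-x$, so $w^\theta u_T(w)$ is nonincreasing for $w\ge u_T(0)$. In (1) we have $W_j\ge u_j(0)$. For $W_j>0$, put $\Delta=W_j-W_{j+1}$ and $y=\Delta/W_j$. The option given by the hypothesis at price $W_j$, when used at price $W_{j+1}$, shows that
$$\Delta\ge u_j(W_j)+x\Delta\ge u_j(W_j)(1+\theta y).$$
Therefore
$$W_1^\theta u_j(W_1)\le W_j^\theta u_j(W_j)\le W_j^{1+\theta}\frac{y}{1+\theta y}\le\frac{W_j^{1+\theta}-W_{j+1}^{1+\theta}}{1+\theta}.$$
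The last step is a rearrangement of $(1-y)^{1+\theta}(1+\theta y)\le1-y$, which follows from $(1-y)^\theta\le e^{-\theta y}$. Summing over $j$ gives $U_I(W_1)\le W_1/(1+\theta)$.

(b) Let $w_n$ be the value of $n$ copies of $T$. Since $u_T>0$, we have $w_n\to\infty$. Then $w_{n+1}^{1+\theta}-w_n^{1+\theta}\to(1+\theta)K$. So $w_n^{1+\theta}/n\to(1+\theta)K$, and $nu_T(w_n)/w_n\to1/(1+\theta)$. ∎

**Corollary 4.7.** *Let $\theta>0$. Consider observed values with $\theta\,\mathbb E(X-w)^+\le w\,\mathbb P(X>w)$ for all $w\ge\mathbb EX$. Their worst ratio $\mathcal W/\mathcal E$ over matroids is exactly $(1+\theta)/(2+\theta)$. In particular, $\mathcal W\ge\frac23\mathcal E$ for continuous laws with nondecreasing hazard rate.*

*Proof.* The class is scale-invariant and contains the deterministic values. Lemma 4.6(a) applies with $x=\mathbb P(X>w)$, and part (b) applies to the Pareto law of index $1+\theta$. A nondecreasing hazard rate gives $\mathbb E[X-w\mid X>w]\le\mathbb EX$, so the condition holds with $\theta=1$. ∎

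## 5 Competitive Ratio Against the Central Prophet

Fix a privacy notion. Define $C^{\rm cen}=\inf\mathcal W/\mathcal G$ and $C^{\rm loc}=\inf\mathcal W/\mathcal L$, with infima over all matroid instances. Let
$$c_\varphi=\sup_{n,\ m_1,\dots,m_n>0}\ \frac1{w_n}\sum_{k=1}^nm_k\,\varphi\Big(\frac{w_n}{m_k}\Big),\quad\text{where } w_0=0,\quad w_k=w_{k-1}+m_k\,\varphi\Big(\frac{w_{k-1}}{m_k}\Big).$$

**Theorem 5.1.** *For every privacy notion of Section 3.1,*
$$C^{\rm cen}=\frac1{1+c_\varphi}.$$
*The guarantee is achieved without knowing the order, by a policy that asks each agent for at most one private bit, with the question depending on earlier bits. Single-item instances approach the bound.*

The *long-shot menu* of mean $m$ is $L_m=\{(a,mb):(a,b)\in R\}$. Its surplus is $m\varphi(w/m)$, so $c_\varphi=c(\{L_m:m>0\})$.

This menu is a limit of actual agents. Let $X^{m,\eta}$ equal $m/\eta$ with probability $\eta$, and $0$ otherwise. By (3), its surplus differs from $m\varphi(w/m)$ by at most $\eta w$. By backward induction, the online value of a fixed instance therefore converges, as $\eta\to0$, to the value computed with the menus $L_m$.

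The first lemma shows that long shots are the hardest agents for the online player.

**Lemma 5.2.** *If $u_X(1)>0$, there is $m>0$ such that $m\varphi(1/m)=u_X(1)$, and $m\varphi(w/m)\le u_X(w)$ for all $w\in[0,1]$.*

*Proof sketch (full proof in Appendix A).* Compare an optimal pair for $X$ at price $1$ with an optimal pair for $L_m$ at price $w$. The one with the larger first coordinate, applied to $X$, earns at least the surplus of $L_m$. ∎

The second lemma shows that on long shots a curator attains the ex-ante relaxation.

**Lemma 5.3.** *Consider a downward-closed constraint in which singletons are feasible. Suppose each agent is either deterministic or of the form $X^{m_j,\eta}$. Let $\nu$ be a distribution on feasible sets with marginals $a_j$, and for each long shot choose $b_j\ge a_j$ with $(a_j,b_j)\in R$. Then some central prophet collects, as $\eta\to0$, the amount $m_jb_j$ from each long shot and $a_j$ times the value of each deterministic agent.*

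*Proof.* For a long shot $j$, let
$$\nu^j=b_j\,\nu(\cdot\mid j\in S)+(1-b_j)\,\nu(\cdot\mid j\notin S).$$
If $a_j=0$, read the first conditional law as the point mass at $\{j\}$. If $a_j=1$, then $b_j=1$ and the second term is absent. The pair $(\nu,\nu^j)$ is a post-processing of $(\mathrm{Ber}(a_j),\mathrm{Ber}(b_j))$, so $\nu\sim\nu^j$.

The curator samples from $\nu^j$ if $j$ is the only long shot with a nonzero value, and from $\nu$ on every other input. Inputs leading to $\nu^j$ and $\nu^k$ with $j\ne k$ differ in at least two values. So neighbouring inputs lead to equal laws or to a pair $\{\nu,\nu^j\}$, and the rule is private.

Given that $X_j>0$, the other long shots vanish with probability tending to one. Hence $j$ contributes $m_jb_j$ in the limit. Unconditionally the curator uses $\nu$ with probability tending to one, which gives the claim for deterministic agents. ∎

*Proof of Theorem 5.1.* The menus $T_X$ form a scale-invariant class $\mathcal C$ that contains the deterministic values. We first show that $c(\mathcal C)\le c_\varphi$.

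Take a sequence $I$, scaled so that $W(I)=1$. Delete the agents with $u_j(1)=0$ and replace the others by the long shots of Lemma 5.2. Call the result $J$. All continuation values of $I$ lie in $[0,1]$, and $w+u_j(w)$ is nondecreasing. Backward induction in (1) therefore gives $W(J)\le1$. Thus
$$U_I(1)=U_J(1)\le U_J(W(J))\le c_\varphi W(J)\le c_\varphi.$$
By Theorem 4.1 and Lemma 3.1, $\mathcal W\ge\mathcal G/(1+c_\varphi)$. By (3), each option used by the policy is a one-bit report.

For tightness, take a sequence $J$ of long-shot menus as in Lemma 4.2. Let $W=W(J)$, and let $(a_j,b_j)$ be optimal pairs at price $W$. Put a deterministic agent of value $W$ in front, so that the online value is still $W$. Let $\nu$ select agent $j$ with probability $a_j$, and the deterministic agent otherwise. By Lemma 5.3, a central prophet earns in the limit
$$\Big(1-\sum_ja_j\Big)W+\sum_jm_jb_j=W+U_J(W).$$
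The ratio $U_J(W)/W$ can be made arbitrarily close to $c_\varphi$. ∎

The matroid assumption cannot be relaxed within minor-closed families. Here a minor of a downward-closed system is obtained by contracting a feasible set and deleting elements.

**Proposition 5.4.** *Under pure DP with $e^\varepsilon=4/3$, we have $C^{\rm cen}=7/8$. Every downward-closed system that is not a matroid has a minor on which $\inf\mathcal W/\mathcal G\le6/7$.*

*Proof.* The first claim is a case of Theorem 6.2(e) below. A non-matroid has feasible sets $A+k$ and $A+i+j$ such that $A+k+i$ and $A+k+j$ are infeasible [Schrijver 2003, Theorem 39.1]. It therefore has a minor whose maximal feasible sets are $\{1,2\}$ and $\{3\}$.

Use long shots of means $1,1,2$, in this order. Here $\varphi(1)=1/7$ and $\varphi(2)=0$. The continuation value is $1$ if agent 1 is accepted, and $2+\varphi(2)=2$ if it is rejected. So $\mathcal W\to2+\varphi(1)=15/7$.

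The pair $(1/2,5/8)$ belongs to $R$. Lemma 5.3, with $\nu$ uniform on the two maximal sets, gives a central value tending to $5/2$. The quotient is $6/7$. ∎

## 6 When Does Privacy Weaken the Prophet?

### 6.1 A Criterion in Terms of the Profile

For $s\ge1$ with $\varphi(s)>0$, let $(a_s,b_s)$ be the maximizer of $b-sa$ over $R$ with the smallest first coordinate. The right derivative of $\varphi$ at $s$ is $-a_s$. Moreover,
$$a_s<b_s\quad\text{and}\quad a_s+b_s\le1.\tag{8}$$
The first inequality holds because $\varphi(s)>0$. If the second failed, the pair $(1-b_s,1-a_s)\in R$ would be at least as good and would have a smaller first coordinate. Define
$$\theta_s=\frac{s\,a_s}{\varphi(s)},\qquad\theta=\inf\{\theta_s:\ s\ge1,\ \varphi(s)>0\}.$$
Thus $\theta$ is the infimum over $\varepsilon\ge0$ of the decay rate $-\frac{d}{d\varepsilon}\log\delta(\varepsilon)$.

**Theorem 6.1.** *For every privacy notion of Section 3.1,*
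$$\frac1{13+12\theta}\le1-C^{\rm loc}\le1-C^{\rm cen}\le\frac1{2+\theta}.$$
*Both ratios equal $1/2$ if $\theta=0$, and both exceed $1/2$ if $\theta>0$.*

*Proof.* Lemma 4.6(a), applied to the long-shot menus, gives
$$c_\varphi\le\frac1{1+\theta}.\tag{9}$$
With Theorem 5.1 this proves the last inequality. Lemma 3.1 gives the middle one.

For the first inequality, fix $s$ and $n$, and write $(a,b)=(a_s,b_s)$. Set $y=n\varphi(s)/s$ and $t=na=\theta_sy$, and suppose $t\le1$. Consider a single item. A deterministic value $\omega=s(1+y)$ arrives first, then $n$ long shots of mean one, and finally a deterministic value $s$. We compute in the limit $\eta\to0$.

Each long shot faces a continuation value of at least $s$, so it adds at most $\varphi(s)$. Hence $\mathcal W=\omega$.

A local prophet can apply the test $a+(b-a)\mathbf 1\{X_j>0\}$ to every long shot. It selects the first one that reports $1$, and takes $\omega$ if there is none. Since $b-a\omega=\varphi(s)(1-t)$, this earns
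$$\omega+\sum_{k=0}^{n-1}(1-a)^k(b-a\omega)\ge\omega+sy(1-t)^2.$$
Consequently
$$\frac1{C^{\rm loc}}\ge1+\frac{y(1-t)^2}{1+y}.\tag{10}$$

Suppose $\theta>0$. By (8), $0<a\le1/2$, so some $n$ gives $t\in[1/8,5/8]$. On this interval $t(1-t)^2\ge1/12$. The fraction in (10) equals $t(1-t)^2/(\theta_s+t)$, which is then at least $1/(12(1+\theta_s))$. Letting $\theta_s$ tend to $\theta$ proves the first inequality.

Suppose $\theta=0$. As $n$ increases, $y$ moves in steps of size at most one. We can therefore choose $s$ and $n$ so that $y\to\infty$ and $t=\theta_sy\to0$. Then (10) gives $C^{\rm loc}\le1/2$. ∎

### 6.2 The Standard Privacy Notions

For $\alpha>1$, put
$$\rho_\alpha=\frac1{\alpha-1}\log\frac{\xi^\alpha+\xi^{1-\alpha}}{1+\xi},\qquad\text{where }\xi=\frac\alpha{\alpha-1}.$$
For example, $\rho_2=\log(3/2)$.

**Theorem 6.2.** *The constant in $C^{\rm cen}=1/(1+c_\varphi)$ satisfies the following.*

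*(a) For $(\varepsilon,\delta)$-DP with $\delta>0$, $c_\varphi=1$.*

*(b) For $(\alpha,\rho)$-Rényi DP with $\alpha>1$ and $\rho>0$, $c_\varphi\ge1/\alpha$. Equality holds if $\rho\le\rho_\alpha$.*

*(c) For $\rho$-zCDP with $0<\rho\le1/484$, $\tanh\sqrt{\rho/2}\le c_\varphi\le11\sqrt\rho$.*

*(d) For $\mu$-Gaussian DP with $\mu>0$, $\delta_0\le c_\varphi\le2\delta_0/(1+\delta_0)$, where $\delta_0=2\Phi(\mu/2)-1$.*

*(e) For $\varepsilon$-DP with $\varepsilon>0$, $c_\varphi=\tanh(\varepsilon/2)$.*

*Proof sketch (full proof in Appendix B).* In (a) the profile is eventually constant, so $\theta=0$. The upper bounds in (b), (c) and (d) come from (9). For (b) and (c), we show that a pair with small $\theta_s$ could be improved without leaving $R$. For (d), the profile is log-concave in $\varepsilon$. The lower bound in (b) comes from Lemma 4.6(b). Part (e) is a direct estimate on (1). ∎

**Remark.** Under Rényi privacy the ratio stays at $\alpha/(\alpha+1)$ as $\rho\to0$, so the order and not the budget determines the prophet's advantage. This statement and part (a) both rely on the number of agents being unbounded. The instances for (a) have many more than $1/\delta$ agents.

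## 7 Conclusion and Future Work

Against the ex-ante benchmark, matroids add no worst-case difficulty to any scale-invariant model of values and information that allows deterministic values. For private selection this reduces the comparison with a trusted offline curator to a scalar recursion. It also locates the source of the effect found by Azize et al.: privacy weakens the prophet exactly when the profile decays at a uniformly positive exponential rate.

Three questions remain. First, we do not know whether the transfer theorem holds with the usual prophet in place of the ex-ante relaxation. Second, for general notions we determine $1-C^{\rm loc}$ only up to a factor of $12$. Third, our policy uses the function $H$ and adaptively chosen reports. We have not studied its running time, or whether reports fixed in advance can achieve the same ratio under every privacy notion.

## A Missing Proof of Section 5

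*Proof of Lemma 5.2.* Put $z=u_X(1)$, $A=\mathbb E(X-1)^+$ and $B=\mathbb E(1-X)^+\le1$. The function $m\mapsto\max_R(mb-a)$ is continuous, vanishes at $0$ and is unbounded. Choose $m>0$ at which it equals $z$.

Fix $w\le1$. Let $(a,b)\in R$ satisfy $bA-aB=z$, and let $(a',b')\in R$ satisfy $mb'-wa'=m\varphi(w/m)$, with $a\le b$ and $a'\le b'$. Apply each pair to the event $\{X>1\}$. The acceptance probabilities are at least $a$ and $a'$ respectively, so
$$u_X(w)\ge\max\{z+(1-w)a,\ \ b'A-a'B+(1-w)a'\}.$$

If $a\ge a'$, the first term is at least $mb'-wa'$, because $z\ge mb'-a'$.

If $a<a'$, the second term is at least $mb'-wa'$ provided that
$$b'(m-A)\le a'(1-B).\tag{11}$$
This is clear when $m\le A$, so suppose $m>A$. From $mb-a\le z=bA-aB$ we get $b(m-A)\le a(1-B)$. Since $z>0$, we have $A>0$ and $b>0$, and hence $a>0$. Also $b'\le(a'/a)b$. Otherwise $b'A-a'B>(a'/a)z>z$, which contradicts (3). Thus
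$$b'(m-A)\le\frac{a'}{a}\,b(m-A)\le a'(1-B),$$
which is (11). ∎

## B Missing Proofs of Section 6

We prove Theorem 6.2. Taking $n=1$ in the definition of $c_\varphi$ shows that $c_\varphi\ge\varphi(1)$ for every notion.

### B.1 Approximate, Gaussian and pure privacy

**(a)** We may assume $\delta\le1$. Every pair in $R$ has $b\le e^\varepsilon a+\delta$, and $(0,\delta)\in R$. So $\varphi(s)=\delta$ for $s\ge e^\varepsilon$, and $\theta=0$. Theorems 6.1 and 5.1 give $c_\varphi=1$.

**(d)** By the Neyman–Pearson lemma, $\varphi(e^\varepsilon)=\mathbb E(1-e^{\varepsilon-Y})^+$, where $Y$ is normal with mean $\mu^2/2$ and variance $\mu^2$. This is a convolution of two log-concave functions, so it is log-concave in $\varepsilon$. Hence $\theta_s$ is nondecreasing. At $s=1$ we have $\varphi(1)=\delta_0$ and $a_1=(1-\delta_0)/2$. So $\theta=(1-\delta_0)/(2\delta_0)$, and (9) gives the upper bound.

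**(e)** Let $\tau=1/(1+e^\varepsilon)$. The vertices of $R$ with $a\le b$ are $(0,0)$, $(\tau,1-\tau)$ and $(1,1)$. So $L_m$ has surplus
$$\max\{0,\ m-w,\ (1-\tau)m-\tau w\}.$$
Consider a sequence of long shots with value $W=W_1$. Since $W\ge m_j$, we have $u_j(W)=((1-\tau)m_j-\tau W)^+$. Let $k$ be the last agent with $u_k(W)>0$; if there is none, there is nothing to bound. For $j<k$ with $u_j(W)>0$, the increment $\Delta_j=W_j-W_{j+1}$ satisfies
$$\Delta_j\ge u_j(W)+\tau(W-W_{j+1})\ge u_j(W)+\tau\Delta_j.$$
Thus $u_j(W)\le(1-\tau)\Delta_j$ for all $j<k$. Since $W_k\ge m_k$,
$$U_I(W)\le(1-\tau)(W-m_k)+(1-\tau)m_k-\tau W=(1-2\tau)W.$$
This matches $\varphi(1)=1-2\tau=\tanh(\varepsilon/2)$. ∎

### B.2 Rényi privacy

For $\beta>1$, let
$$F_\beta(a,b)=b^\beta a^{1-\beta}+(1-b)^\beta(1-a)^{1-\beta}=e^{(\beta-1)D_\beta(\mathrm{Ber}(b)\|\mathrm{Ber}(a))}.$$
We need two facts, both here and in B.3.

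**Fact 1.** *If $0<a<b$ and $a+b\le1$, then $F_\beta(b,a)\le F_\beta(a,b)$.*

Let $\chi(y)=\sinh((\beta-\frac12)y)/\sinh(y/2)$, which is increasing for $y>0$. Direct calculation gives
$$F_\beta(a,b)-F_\beta(b,a)=(b-a)\Big[\chi\Big(\log\frac ba\Big)-\chi\Big(\log\frac{1-a}{1-b}\Big)\Big].$$
The bracket is nonnegative because $b(1-b)\ge a(1-a)$.

**Fact 2.** *Let $\alpha>1$ and $s\ge1$. Suppose $a>0$, $a+b<1$ and $(\alpha-1)b>\alpha sa$. Move along the curve $(\kappa^\alpha a,\kappa^{\alpha-1}b)$, with $\kappa$ slightly larger than $1$. Then $b-sa$ strictly increases, and no $F_\beta$ with $\beta\ge\alpha$ increases.*

The derivative of $b-sa$ at $\kappa=1$ is $(\alpha-1)b-\alpha sa>0$. The first term of $F_\beta$ is multiplied by $\kappa^{\alpha-\beta}\le1$. At a point $(a,b)$ of the curve, the logarithm of the second term has derivative
$$-\frac{\beta(\alpha-1)b}{1-b}+\frac{(\beta-1)\alpha a}{1-a}$$
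with respect to $\log\kappa$. This is negative for every $\beta$ as long as $(\alpha-1)b>\alpha a$.

Under Rényi privacy or zCDP, $a=0$ forces $b=0$, so $a_s>0$. Also, $\theta_s<\alpha-1$ is equivalent to
$$(\alpha-1)b_s>\alpha s\,a_s,\tag{12}$$
and this implies $b_s/a_s>\alpha/(\alpha-1)$.

**Upper bound in (b).** Let $\rho\le\rho_\alpha$, and suppose (12) holds at some $s$. Write $(a,b)=(a_s,b_s)$ and $y=b/a$.

If $a+b=1$, then
$$F_\alpha(a,b)=\frac{y^\alpha+y^{1-\alpha}}{1+y}=\frac{\cosh((\alpha-\frac12)\log y)}{\cosh(\frac12\log y)}.$$
This is strictly increasing for $y>1$. It therefore exceeds $e^{(\alpha-1)\rho_\alpha}$, which contradicts $(a,b)\in R$.

By (8), it follows that $a+b<1$. Facts 1 and 2 then give a pair in $R$ with a larger value of $b-sa$, which is again a contradiction. Hence $\theta\ge\alpha-1$, and (9) gives $c_\varphi\le1/\alpha$.

**Lower bound in (b).** Let $K=e^{(\alpha-1)\rho}-1>0$. For $k>0$,
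$$\max\{b-sa:\ a,b>0,\ b^\alpha a^{1-\alpha}\le k\}=k\,(\alpha-1)^{\alpha-1}\alpha^{-\alpha}s^{1-\alpha}.\tag{13}$$
For $k=K$ and large $s$, the maximizer has $a<b$ and $a+b\le1$. The second term of $F_\alpha$ is then at most one, so the maximizer lies in $R$ by Fact 1.

Conversely, $a_s\le1/s$ and $b_s^\alpha\le(1+K)a_s^{\alpha-1}$, so both coordinates tend to zero as $s\to\infty$. The second term of $F_\alpha(a_s,b_s)$ therefore tends to one, and $b_s^\alpha a_s^{1-\alpha}\le K+o(1)$.

By (13), $s^{\alpha-1}\varphi(s)$ has a finite positive limit. Lemma 4.6(b) gives $c_\varphi\ge1/\alpha$. ∎

### B.3 Concentrated privacy

Pure $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP [Bun and Steinke 2016]. Taking $\varepsilon=\sqrt{2\rho}$ gives $\varphi(1)\ge\tanh\sqrt{\rho/2}$, which proves the lower bound in (c).

For the upper bound, let $\alpha=1/(11\sqrt\rho)\ge2$ and $\gamma=11\alpha$. By (9), it suffices to rule out (12). Suppose it holds, and write $(a,b)=(a_s,b_s)$, $y=b/a>1+1/\alpha$ and $y'=(1-b)/(1-a)<1$. For $\beta\ge1$, put
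$$\psi_\beta(x)=\int_1^x(x-v)v^{\beta-2}\,dv\ge0,\qquad G_\beta=a\,\psi_\beta(y)+(1-a)\,\psi_\beta(y').$$
Taylor's formula gives $F_\beta(a,b)=1+\beta(\beta-1)G_\beta$. We show that the constraints of order at most $\alpha$ are slack.

Since $\gamma(\gamma-1)\rho\le1$, the constraint of order $\gamma$ gives $a\psi_\gamma(y)\le G_\gamma\le2\rho$. Since $v^{\alpha-2}$ is nondecreasing, the upper half of $[1,y]$ carries at least a quarter of the integral $\psi_\alpha(y)$. On that half,
$$v^{\gamma-\alpha}\ge\Big(1+\frac1{2\alpha}\Big)^{10\alpha}\ge32.$$
So $\psi_\gamma(y)\ge8\psi_\alpha(y)$, and $a\psi_\alpha(y)\le\rho/4$.

Next, $\psi_\beta(y')\le\psi_1(y')\le(1-y')^2$, while $\psi_\alpha(y)\ge\psi_1(y)\ge(y-1)^2/(2y)$. Using $1-a\ge b$,
$$(1-a)\,\psi_\beta(y')\le\frac{(b-a)^2}{1-a}\le\frac{a(y-1)^2}{y}\le2a\,\psi_\alpha(y).$$
Therefore $G_\beta\le3a\psi_\alpha(y)\le3\rho/4$ for all $\beta\in[1,\alpha]$.

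If $a+b=1$, then $b-a>1/(2\alpha)$, because $y>\alpha/(\alpha-1)$. This gives
$$G_2=\frac{(b-a)^2}{2a(1-a)}>\frac1{2\alpha^2}>\rho,$$
which contradicts the bound just proved. So $a+b<1$.

Now move along the curve of Fact 2. The constraints of order $\beta\ge\alpha$ remain satisfied. By uniform continuity, $G_\beta\le\rho$ persists for all $\beta\in[1,\alpha]$, and this implies $F_\beta\le e^{\beta(\beta-1)\rho}$. Fact 1 gives the constraints in the reverse direction. We have found a pair in $R$ with a larger value of $b-sa$, a contradiction. Hence $\theta\ge\alpha-1$ and $c_\varphi\le1/\alpha=11\sqrt\rho$. ∎
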